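\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{problem}{Problem}

\newcommand{\SI}{\textsf{SI}}
\newcommand{\SSI}{\textsf{SSI}}
\newcommand{\SSIH}{\textsf{SSI-H}}
\newcommand{\SE}{\textsf{SE}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\effp}{\mathsf{eff}^{+}}
\newcommand{\effm}{\mathsf{eff}^{-}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\problembody}[1]{\par\noindent
  \begin{tabularx}{\textwidth}{lX}
  \textbf{Input}: & STRIPS instances $P$ and $P'$\\
  \textbf{Output}: & #1
  \end{tabularx}}

\title{Short Proofs for the Complexity of\\
Isomorphisms and Embeddings of STRIPS Planning Models}
\author{Claude}
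\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One STRIPS planning instance may be a renamed copy of another, a copy of a part
of it, or a simplified version of it. Lequen, Cooper and Maris formalised these
relations as isomorphism, subinstance isomorphism and embedding, and classified
the associated decision problems: the first is GI-complete and the others are
NP-complete. We give a short proof of the whole classification. All lower bounds
use the same encoding, in which an edge of a graph is an operator that adds its
two endpoints. All NP-hardness results come from a single pair of instances,
built on a common set of fluents, for which an embedding is just a subinstance
isomorphism with its fluent mapping inverted. Membership in GI is shown by a
direct reduction to the isomorphism of uncoloured, undirected graphs. The only
result we assume is the NP-completeness of the Hamiltonian Cycle problem.
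\end{abstract}

\section{Introduction}

In automated planning, an agent is given a description of its possible actions
and has to combine them so as to reach a goal. Consider for instance a panel of
lamps and buttons, where pressing a button switches on two of the lamps. Planning
for such a panel is easy: if the desired lamps can be lit at all, then pressing
every button lights them. Comparing two panels is another matter. A panel is a
graph, with the lamps as vertices and the buttons as edges, so two panels differ
only by their labels exactly when their graphs are isomorphic. Likewise, a panel
whose $n$ lamps are wired in a ring occurs inside another panel with $n$ lamps
exactly when the graph of the latter has a Hamiltonian cycle.

For general tasks expressed in STRIPS~\cite{fikes}, Lequen, Cooper and
Maris~\cite{lequen}, extending their conference paper~\cite{cooper}, studied four
comparison problems. Problem \SI{} asks for an isomorphism between two instances.
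Problem \SSI{} asks for an isomorphism between one instance and a part of the
other, and \SSIH{} is its variant in which initial states and goals are ignored.
Problem \SE{} asks for an embedding, a kind of mapping that transfers
unsolvability. Their main result is the following classification.

\begin{theorem}[Lequen, Cooper and Maris~\cite{lequen}]\label{thm:main}
As decision problems, \SI{} is GI-complete, while \SSI{}, \SSIH{} and \SE{} are
NP-complete.
\end{theorem}

In this paper, we give a simpler proof of Theorem~\ref{thm:main}. The lower bounds
of~\cite{lequen} rest on three reductions, each with its own source problem and
its own construction. We show that the panels above suffice for all of them. The
main point is to give both instances \emph{the same set of fluents}. An injective
mapping between fluents is then a permutation, so no fluent or operator is ignored
by an embedding, and on panels \SSI{}, \SSIH{} and \SE{} become the same question.
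Each lower bound then takes a few lines. For the upper bound on \SI{}, we go
straight to graphs, without appealing to the GI-completeness of any other class of
structures.

The ingredients are known. The encoding of edges as operators appears
in~\cite{lequen}, where it supplies one of the two instances of the reduction to
\SE{}. The graph that we associate with an instance is a variant of the Problem
Description Graph~\cite{pochter,shleyfman2015}. Our contribution is to combine
them so that the other constructions, and the case analyses they require, are no
longer needed.

Section~\ref{sec:prelim} fixes notation and gives the encoding.
Sections~\ref{sec:si}, \ref{sec:ssi} and~\ref{sec:se} deal in turn with
isomorphisms, subinstance isomorphisms and embeddings; Theorem~\ref{thm:main} is
the conjunction of Propositions~\ref{prop:si}, \ref{prop:ssi} and~\ref{prop:se}.
Section~\ref{sec:related} compares the proof with earlier ones, and points out a
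flaw in the reduction to \SSI{} of~\cite{lequen} that our argument avoids.

\section{Preliminaries}\label{sec:prelim}

\subsection{Automated Planning}

A \emph{STRIPS instance} $P=\langle F,I,O,G\rangle$ consists of a finite set $F$
of \emph{fluents}, an \emph{initial state} $I\subseteq F$, a finite set $O$ of
\emph{operators} and a \emph{goal} $G\subseteq F$. Each operator $o$ comes with
three subsets of $F$: its \emph{precondition} $\pre(o)$, its \emph{positive
effects} $\effp(o)$ and its \emph{negative effects} $\effm(o)$. Our proofs are
valid whether or not distinct operators are allowed to have the same three sets.

We write $\cC=\{\pre,\effp,\effm\}$, and the components of a second instance $P'$
are always $\langle F',I',O',G'\rangle$. A mapping acts on sets, and on sets of
sets, element by element.

\subsection{The Complexity Classes GI and NP}

Graphs are finite, simple and undirected, so an edge is a set of two vertices. An
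\emph{isomorphism} from $\graph=(V,E)$ to $\graph'=(V',E')$ is a bijection
$\sigma:V\to V'$ with $\sigma(E)=E'$, and \emph{Graph Isomorphism} is the problem
of deciding whether there is one.

\begin{definition}
A problem is in GI if it is polynomial-time Turing reducible to Graph Isomorphism,
GI-hard if there is such a reduction in the other direction, and GI-complete if
both hold.
\end{definition}

All our reductions are in fact many-one. For NP-hardness, we start from the
following classical result.

\begin{proposition}[Karp~\cite{karp}]\label{prop:ham}
It is NP-complete to decide whether a graph with at least three vertices is
\emph{Hamiltonian}, that is, has a cycle that visits every vertex exactly once.
\end{proposition}

\subsection{A graph encoding into STRIPS}

The following construction formalises the panels of the introduction.

\begin{construction}\label{cons:panel}
For a graph $\graph=(V,E)$, let $P_\graph=\langle V,\varnothing,E,\varnothing\rangle$,
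where each edge $e\in E$ is regarded as the operator with
\[
  \effp(e)=e \qquad\text{and}\qquad \pre(e)=\effm(e)=\varnothing .
\]
\end{construction}

Clearly $P_\graph$ can be built in polynomial time. When two instances of this
form are compared, every condition below on preconditions, negative effects,
initial states or goals has the empty set on both sides. Only the conditions on
positive effects will have to be checked.

\section{STRIPS Isomorphism Problem}\label{sec:si}

An isomorphism renames the fluents and operators of an instance and changes
nothing else. This definition, like those of the next two sections, is
from~\cite{lequen}.

\begin{definition}[Isomorphism]\label{def:si}
An \emph{isomorphism} from $P$ to $P'$ consists of bijections $\upsilon:F\to F'$
and $\nu:O\to O'$ such that
\begin{align}
  &\cS(\nu(o))=\upsilon(\cS(o))
     \quad\text{for all } o\in O \text{ and } \cS\in\cC, \label{eq:op}\\
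  &I'=\upsilon(I) \quad\text{and}\quad G'=\upsilon(G). \label{eq:ig}
\end{align}
\end{definition}

\begin{problem}
STRIPS Isomorphism \SI{}
\problembody{Yes iff there is an isomorphism from $P$ to $P'$}
\end{problem}

\begin{proposition}\label{prop:si}
\SI{} is GI-complete.
\end{proposition}

We prove hardness first, and membership second.

\begin{lemma}\label{lem:hard}
\SI{} is GI-hard.
\end{lemma}

\begin{proof}
Let $\graph=(V,E)$ and $\graph'=(V',E')$ be graphs. For $P=P_\graph$ and
$P'=P_{\graph'}$, and any mappings $\upsilon:V\to V'$ and $\nu:E\to E'$,
condition~\eqref{eq:ig} holds and condition~\eqref{eq:op} reads
\begin{equation}\label{eq:edge}
  \nu(e)=\upsilon(e)\quad\text{for all } e\in E .
\end{equation}
Given a bijection $\upsilon$, a bijection $\nu$ satisfying~\eqref{eq:edge} exists
iff $\upsilon(E)=E'$. Hence $P_\graph$ and $P_{\graph'}$ are isomorphic iff
$\graph$ and $\graph'$ are.
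\end{proof}

For membership, we represent each set of fluents that occurs in $P$ by a vertex
adjacent to its elements. The role of a vertex is recorded by the number of leaves
attached to it.

\begin{construction}\label{cons:graph}
For a STRIPS instance $P$, the graph $\Gamma_P$ has the following \emph{typed}
vertices, where $f$ ranges over $F$ and $o$ over $O$:
\[
\begin{array}{lcccccc}
\toprule
\text{vertex}     & f & x_{o,\pre} & x_{o,\effp} & x_{o,\effm}
                  & x_{\mathsf{init}} & x_{\mathsf{goal}}\\
\midrule
\text{type}       & 2 & 3 & 4 & 5 & 6 & 7\\
\text{represents} &   & \pre(o) & \effp(o) & \effm(o) & I & G\\
\bottomrule
\end{array}
\]
Join each vertex of type at least $3$ to all fluents of the set it represents.
For each $o$, join $x_{o,\pre}$ to $x_{o,\effp}$ and to $x_{o,\effm}$. Finally,
attach $t$ new leaves to each vertex of type $t$.
\end{construction}

\begin{lemma}\label{lem:member}
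\SI{} is in GI.
\end{lemma}

\begin{proof}
The graph $\Gamma_P$ has at most $8(|F|+3|O|+2)$ vertices and can be built in
polynomial time. We show that $P$ and $P'$ are isomorphic iff $\Gamma_P$ and
$\Gamma_{P'}$ are.

$(\Rightarrow)$ Renaming the fluents and operators of $P$ only renames the
vertices of $\Gamma_P$.

$(\Leftarrow)$ Let $g$ be an isomorphism from $\Gamma_P$ to $\Gamma_{P'}$. The
typed vertices are exactly those of degree at least $2$, and the type of such a
vertex is its number of neighbours of degree $1$. So, for each $t$, $g$ restricts
to a bijection between the vertices of type $t$ of the two graphs. For types $2$
and $3$, this defines bijections $\upsilon:F\to F'$ and $\nu:O\to O'$ by
\[
  g(f)=\upsilon(f) \qquad\text{and}\qquad g(x_{o,\pre})=x_{\nu(o),\pre}.
\]
A vertex of type $3$ has exactly one neighbour of type $4$ and one of type $5$,
so $g(x_{o,\cS})=x_{\nu(o),\cS}$ for every $\cS\in\cC$. Now the set represented by
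a vertex $x$ is its set of neighbours of type $2$. Therefore $\upsilon$ maps it
onto the set represented by $g(x)$. For types $3$, $4$ and $5$ this is
condition~\eqref{eq:op}, and for types $6$ and $7$ it is condition~\eqref{eq:ig}.
\end{proof}

As noted in~\cite{lequen}, the problem remains GI-complete if
condition~\eqref{eq:ig} is dropped. Indeed, the proof of Lemma~\ref{lem:hard} is
unaffected, and Lemma~\ref{lem:member} applies once the initial states and goals
have been replaced by the empty set.

\section{The STRIPS Subinstance Isomorphism Problem}\label{sec:ssi}

We now allow $P'$ to have fluents and operators with no counterpart in $P$.

\begin{definition}[Subinstance isomorphism]\label{def:ssi}
A \emph{homogeneous subinstance isomorphism} from $P$ to $P'$ consists of an
injection $\upsilon:F\to F'$ and a mapping $\nu:O\to O'$ that
satisfy~\eqref{eq:op}. It is a \emph{subinstance isomorphism} if it also
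satisfies~\eqref{eq:ig}.
\end{definition}

\begin{problem}
STRIPS Subinstance Isomorphism \SSI{} (resp.\ \SSIH{})
\problembody{Yes iff there is a subinstance isomorphism (resp.\ a homogeneous
subinstance isomorphism) from $P$ to $P'$}
\end{problem}

\begin{proposition}\label{prop:ssi}
\SSI{} and \SSIH{} are NP-complete.
\end{proposition}

\begin{proof}
Both problems are in NP, since one can guess $(\upsilon,\nu)$ and check the
definition in polynomial time.

For hardness, we use Proposition~\ref{prop:ham}. Given a graph $\graph'=(V,E')$
with $|V|\ge 3$, let $\graph=(V,E)$ be an arbitrary cycle on the same vertex set.
The cycles that visit all of $V$ are the images of $\graph$ under the permutations
of $V$, so
\begin{equation}\label{eq:ham}
  \graph' \text{ is Hamiltonian}
  \quad\text{iff}\quad
  \sigma(E)\subseteq E' \text{ for some permutation } \sigma \text{ of } V .
\end{equation}
Take $P=P_\graph$ and $P'=P_{\graph'}$. Both problems ask for an injection
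$\upsilon:V\to V$, that is, a permutation, and for a mapping $\nu:E\to E'$
satisfying~\eqref{eq:edge}. Given $\upsilon$, such a mapping exists iff
$\upsilon(E)\subseteq E'$. By~\eqref{eq:ham}, the answer to either problem is Yes
iff $\graph'$ is Hamiltonian.
\end{proof}

\section{STRIPS Embedding Problem}\label{sec:se}

Informally, $P'$ embeds in $P$ if it is a relaxation of what remains of $P$ once
some fluents have been forgotten. Here the mappings on fluents and on operators go
in opposite directions.

\begin{definition}[Embedding]\label{def:se}
An \emph{embedding} of $P'$ in $P$ consists of an injection $\upsilon:F'\to F$ and
a mapping $\nu:O\to O'$ with the following properties, where $U=\upsilon(F')$.
First, $\upsilon(G')\subseteq G\cap U$ and $\upsilon(I')\supseteq I\cap U$.
Second, every operator $o\in O$ that is \emph{active}, meaning that
$(\effp(o)\cup\effm(o))\cap U\neq\varnothing$, satisfies
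\begin{align}
  \upsilon(\effp(\nu(o))) &= \effp(o)\cap U, \label{eq:emb}\\
  \upsilon(\effm(\nu(o))) &= \effm(o)\cap U, \nonumber\\
  \upsilon(\pre(\nu(o)))  &\subseteq \pre(o)\cap U. \nonumber
\end{align}
\end{definition}

\begin{problem}
STRIPS Embedding \SE{}
\problembody{Yes iff there is an embedding of $P'$ in $P$}
\end{problem}

\begin{proposition}\label{prop:se}
\SE{} is NP-complete.
\end{proposition}

\begin{proof}
Membership in NP follows again by guessing $(\upsilon,\nu)$.

For hardness, keep the instances $P=P_\graph$ and $P'=P_{\graph'}$ of the previous
proof. Any injection $\upsilon:V\to V$ is a permutation, so $U=V$ and every
operator is active. The only non-trivial condition is~\eqref{eq:emb}, which reads
$\upsilon(\nu(e))=e$ for all $e\in E$. Given $\upsilon$, such a mapping
$\nu:E\to E'$ exists iff $\upsilon^{-1}(E)\subseteq E'$. By~\eqref{eq:ham}, $P'$
embeds in $P$ iff $\graph'$ is Hamiltonian.
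\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Related work}\label{sec:related}

The results on isomorphisms and subinstance isomorphisms first appeared in Cooper,
Lequen and Maris~\cite{cooper}, and embeddings were added in~\cite{lequen}. We
know of no other proof of the classification. Our comparison is with the June 2024
arXiv version of~\cite{lequen}.

There, \SI{} is shown to be GI-hard by a reduction from the isomorphism of directed
graphs, and to be in GI by a reduction to the isomorphism of finite relational
structures. The GI-completeness of both intermediate problems is quoted from
Zemlyachenko \emph{et al.}~\cite{zemlyachenko}. Lemmas~\ref{lem:hard}
and~\ref{lem:member} need neither result.

For \SSI{} and \SSIH{}, the reduction of~\cite{lequen} starts from induced
subgraph isomorphism. A move along an edge from $v$ to $w$ is encoded by an
operator that requires $v$, adds $w$ and deletes all fluents other than $w$. As
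written, this reduction fails in both directions. A single edge is an induced
subgraph of a triangle, but the operators of the two instances delete one and two
fluents respectively, so there is no subinstance isomorphism. Conversely, a path
on three vertices is not an induced subgraph of the triangle on these vertices,
although the identity is a subinstance isomorphism. The stated results are
nevertheless correct, as Proposition~\ref{prop:ssi} shows. The view of Hamiltonian
Cycle as a special case of non-induced subgraph isomorphism, which we use
in~\eqref{eq:ham}, is classical~\cite{garey}.

For \SE{}, the reduction of~\cite{lequen} starts from Independent Set. It pairs
the instance of Construction~\ref{cons:panel} with a second instance of a
different form, and then analyses how each edge can meet the image of $\upsilon$.
We borrow the first of these instances. Using it on both sides, over a common set
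of fluents, removes that analysis and the need for a separate reduction.

Graph representations of planning tasks are standard in the study of symmetries.
Pochter \emph{et al.}~\cite{pochter} introduced the Problem Description Graph, a
coloured graph from which symmetries of a task can be computed, and Shleyfman
\emph{et al.}~\cite{shleyfman2015} studied structural symmetries in STRIPS.
Construction~\ref{cons:graph} follows this idea, together with the folklore device
of replacing colours by pendant leaves. Shleyfman~\cite{shleyfman2019} encoded
graphs as planning tasks to show that computing the automorphism group of a task
is GI-hard, and Shleyfman and Jonsson~\cite{shleyfman2021} proved that computing
generators of this group is GI-complete. These are the closest predecessors of
Proposition~\ref{prop:si}, although they concern the symmetries of one task
instead of the comparison of two.

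\section{Conclusion}

We have proved the GI-completeness of \SI{} and the NP-completeness of \SSI{},
\SSIH{} and \SE{} with one translation from graphs to STRIPS instances and one
translation back. The proof also shows how little of the planning formalism is
needed for hardness. All four lower bounds hold when initial states and goals are
empty and every operator has no precondition, no negative effect and exactly two
positive effects. The three NP-hardness results hold even if, in addition, the two
instances have the same fluents and the first one encodes a cycle.

\end{document}
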